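\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\rf}{\mathrm{ref}}
\newcommand{\ddts}{\tfrac{\mathrm{d}}{\mathrm{d}t}}

\title{A short feasibility proof for funnel control of differential-algebraic systems with truncated vector relative degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the funnel controller of Berger, L\^e and Reis for nonlinear functional differential-algebraic systems with truncated vector relative degree, bounded-input bounded-output stable internal dynamics and positive definite input gains. Their theorem states that, under a lower bound on one controller parameter and for consistent initial values inside the funnels, the closed loop has global solutions, the input and the gains are bounded, and the errors stay away from the funnel boundaries. We give a short, self-contained proof under the same hypotheses. An explicit inverse of the funnel feedback turns the algebraic constraint into a contraction, so that the constraint is never differentiated. One inequality then bounds all gains, differential and algebraic alike.

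\medskip\noindent
\textbf{Keywords}\enspace adaptive control $\cdot$ differential-algebraic equations $\cdot$ funnel control $\cdot$ relative degree $\cdot$ fixed points

\smallskip\noindent
\textbf{Mathematics Subject Classification}\enspace 34A09 $\cdot$ 93C10 $\cdot$ 93C23 $\cdot$ 93C40
\end{abstract}

\section{Introduction}

Funnel control goes back to Ilchmann, Ryan and Sangwin~\cite{IRS02}. It keeps the tracking error below a prescribed time-varying bound by means of a gain which has a pole at that bound, see the survey~\cite{BIRsurvey}. The method was extended to nonlinear systems of arbitrary strict relative degree in~\cite{BLR18}, and to classes of differential-algebraic equations (DAEs) with relative degree at most one in~\cite{Ber16,BIR14}.

Berger, L\^e and Reis joined these two lines of work in~\cite[Thm.~4.3]{BLR20}, see also the thesis~\cite{Le18}. In their systems, some outputs obey functional differential equations of individual orders, and the others obey an algebraic constraint. Under the structural assumptions recalled in Section~\ref{sec:class}, a lower bound on one controller parameter, and for consistent initial values inside the funnels, they obtain global solutions with bounded input and gains. Their proof, to which we know no alternative, is long. It constructs two recursive families of maps and domains, differentiates the constraint, inverts a Jacobian with the help of~\cite[Lem.~3.3]{BIR14}, applies the existence theorem~\cite[Thm.~B.1]{IR09}, and recovers the constraint by integration. The three kinds of gains are bounded by three separate arguments, one of which is taken from~\cite{BLR18}, and a nested induction controls their higher derivatives.

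In this article we derive the full theorem from three observations.
\begin{enumerate}[a)]
\item The map $e\mapsto e/(1-\varphi^2\|e\|^2)$ has an explicit, globally defined and nonexpansive inverse. Applying it to the constraint gives a fixed point equation for the algebraic outputs, and the gain condition of~\cite{BLR20} makes this equation a contraction. This removes the index reduction in Steps~1e and~1f of~\cite{BLR20}.
\item The gain $k=1/(1-\varphi^2\|e\|^2)$ satisfies $k\varphi^2\|e\|^2=k-1$. This gives one inequality which bounds $k$, whether $e$ obeys a differential or an algebraic equation. It replaces Steps~2a, 2c and~2d of~\cite{BLR20}.
\item All derivatives in the controller are polynomials in the errors, the gains and the derivatives of the funnel functions. They therefore need no estimates of their own. This replaces Steps~1a--1c and~2b of~\cite{BLR20}.
\end{enumerate}
No result from the funnel control literature is used, and no existence theorem for functional differential equations. Beyond basic real analysis, we need the fixed point theorems of Banach and Schauder, the Arzel\`a--Ascoli theorem and Zorn's lemma.

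Several ingredients have precedents. Monotonicity of the funnel feedback was exploited in~\cite{PRS21}, and the identity by which we verify it appears, for a slightly different gain, in~\cite[Lem.~2]{BGM26}. The estimate from~\cite[Lem.~3.3]{BIR14} used in~\cite{BLR20} is its infinitesimal counterpart. Closest to~a) is~\cite[Lem.~16]{GHPR25}, where an algebraic loop formed by the funnel feedback and a coercive linear operator is shown to have a Lipschitz continuous solution map. Barrier arguments for the scaled error, as in~b), are familiar for differential equations, see e.g.~\cite{BIR21}. The overall scheme of local existence, a priori bounds and continuation is the usual one since~\cite{IRS02}, and the local existence argument adapts the classical proof of Peano's theorem.

\subsection{Nomenclature}

We write $\R_{\ge0}=[0,\infty)$, $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|\cdot\|_\infty$ for the essential supremum norm. The symbols $C^n$, $L^\infty$, $L^\infty_{\rm loc}$ and $W^{n,\infty}$ have their usual meaning. Elements of $L^\infty$ are represented by bounded functions, and elements of $W^{n,\infty}$, $n\ge 1$, by functions whose derivatives up to order $n-1$ are Lipschitz continuous. We use Schauder's theorem in this form: a continuous self-map of a nonempty closed convex subset of a Banach space has a fixed point if its range is relatively compact.

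\section{Nonlinear systems with truncated vector relative degree}\label{sec:class}

We recall the system class of~\cite[Sec.~3]{BLR20}. Let $0\le q\le m$, $r_1,\dots,r_q\in\N$, $\overline r=r_1+\dots+r_q$ and $h\ge0$. For an output $y=(y_1,\dots,y_m)^\top$ we put
\[
x=\big(y_1,\dots,y_1^{(r_1-1)},\dots,y_q,\dots,y_q^{(r_q-1)}\big)^\top,\qquad v=(y_{q+1},\dots,y_m)^\top,\qquad X=(x,v).
\]
The entries of $x$ are denoted by $x_{ij}=y_i^{(j)}$, and $S$ is the coordinate projection with $y=SX$. The input $u$ is split into $u_I\in\R^q$ and $u_{II}\in\R^{m-q}$. The systems with \emph{truncated vector relative degree} $(r_1,\dots,r_q,0,\dots,0)$ are
\begin{subequations}\label{eq:sys}
\begin{align}
\big(y_i^{(r_i)}(t)\big)_{i=1}^q&=f_1\big(d_1(t),(T_1X)(t)\big)+\Gamma_I\big(d_2(t),(T_1X)(t)\big)u_I(t),\label{eq:sys-d}\\
0&=f_2\big(x(t),v(t)\big)+f_3\big(d_3(t),(T_2y)(t)\big)\notag\\
&\quad+\Gamma_{II}\big(d_4(t),(T_2y)(t)\big)u_I(t)+f_4\big(d_5(t),(T_2y)(t)\big)u_{II}(t),\label{eq:sys-a}
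\end{align}
\end{subequations}
with initial data
\begin{equation}\label{eq:ic}
y|_{[-h,0]}=y^0,\qquad y_i^0\in C^{r_i-1}([-h,0]\to\R)\ \ (i\le q),\qquad y^0_i\in C([-h,0]\to\R)\ \ (i>q).
\end{equation}
For $h=0$ this means that $X(0)$ is prescribed. If $q=0$ or $q=m$, then everything that refers to the empty block is omitted.

\begin{definition}\label{def:op}
An operator $T:C([-h,\infty)\to\R^n)\to L^\infty_{\rm loc}(\R_{\ge0}\to\R^p)$ belongs to $\T_{n,p,h}$ if the following hold.
\begin{enumerate}[(i)]
\item If $t\ge 0$ and $\zeta_1=\zeta_2$ on $[-h,t)$, then $T\zeta_1=T\zeta_2$ on $[0,t)$.
\item For each $t\ge0$ and $\xi\in C([-h,t]\to\R^n)$ there are $\tau,\delta,c>0$ such that any two continuous extensions $\zeta_1,\zeta_2$ of $\xi$ with $\|\zeta_i(\cdot)-\xi(t)\|<\delta$ on $[t,t+\tau]$ satisfy
\[
\big\|(T\zeta_1-T\zeta_2)|_{[t,t+\tau]}\big\|_\infty\le c\,\big\|(\zeta_1-\zeta_2)|_{[t,t+\tau]}\big\|_\infty .
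\]
\item For each $c_1>0$ there is $c_2>0$ such that $\|\zeta\|_\infty\le c_1$ implies $\|T\zeta\|_\infty\le c_2$.
\end{enumerate}
It belongs to $\T^{\rm DAE}_{n,p,h}$ if, in addition, it takes values in $C^1(\R_{\ge0}\to\R^p)$ and
\begin{enumerate}[(i),start=4]
\item there are $z\in C(\R^n\times\R^p\to\R^p)$ and $\tilde T\in\T_{n,p,h}$ with $\ddts T\zeta=z(\zeta,\tilde T\zeta)$ on $\R_{\ge0}$ for all $\zeta$.
\end{enumerate}
\end{definition}

\begin{assumption}\label{ass}
The data of~\eqref{eq:sys} are as follows.
\begin{enumerate}[(i)]
\item $\Gamma_I\in C(\R^s\times\R^p\to\R^{q\times q})$ with $\Gamma_I+\Gamma_I^\top$ pointwise positive definite, and $\Gamma_{II}\in C^1(\R^s\times\R^p\to\R^{(m-q)\times q})$.
\item $d_1,d_2\in L^\infty(\R_{\ge0}\to\R^s)$ and $d_3,d_4,d_5\in W^{1,\infty}(\R_{\ge0}\to\R^s)$.
\item $f_1\in C(\R^s\times\R^p\to\R^q)$, $f_2\in C^1(\R^{\overline r}\times\R^{m-q}\to\R^{m-q})$, $f_3\in C^1(\R^s\times\R^p\to\R^{m-q})$, and $L:=\sup_{x,v}\big\|\tfrac{\partial f_2}{\partial v}(x,v)\big\|<\infty$.
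\item $f_4\in C^1(\R^s\times\R^p\to\R)$ with $f_4\ge\alpha$ for a constant $\alpha>0$.
\item $T_1\in\T_{\overline r+m-q,p,h}$ and $T_2\in\T^{\rm DAE}_{m,p,h}$.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:loc}
As usual, an operator is applied to a continuous function $\zeta$ on $[-h,\omega)$ by freezing $\zeta$ from a time $t<\omega$ on and keeping the result on $[0,t)$. This is unambiguous by Definition~\ref{def:op}\,(i), and properties (iii) and (iv) carry over. Moreover, $(T_2\zeta)(t)$ depends only on $\zeta|_{[-h,t]}$. For $t>0$ this follows from (i) and continuity. For $t=0$, use (ii) to compare $\zeta$ frozen at time $\varepsilon$ with $\zeta$ frozen at time $0$, and let $\varepsilon\to0$.
\end{remark}

\section{Funnel control}

\subsection{Control objective}

Let $\Phi_n$ be the set of all $\varphi\in C^n(\R_{\ge0}\to\R)$ such that $\varphi,\dots,\varphi^{(n)}$ are bounded, $\varphi(t)>0$ for $t>0$, and $\liminf_{t\to\infty}\varphi(t)>0$. The value $\varphi(0)=0$ is admitted. Each such function defines the \emph{performance funnels}
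\[
\cF^{\ell}_\varphi=\big\{(t,e)\in\R_{\ge0}\times\R^{\ell}\ \big|\ \varphi(t)\|e\|<1\big\},\qquad \ell\in\N.
\]
Given a reference signal $y_\rf$, the components of the tracking error $y-y_\rf$ are to be kept in prescribed funnels by a bounded input.

\subsection{Controller design}

The reference signal, the funnel functions and a parameter $\hat k$ are subject to
\begin{equation}\label{eq:design}
\boxed{\begin{aligned}
&y_{\rf,i}\in W^{r_i,\infty}(\R_{\ge0}\to\R)\ \ (i\le q),\qquad y_{\rf,i}\in W^{1,\infty}(\R_{\ge0}\to\R)\ \ (i>q),\\
&\varphi_I,\varphi_{II}\in\Phi_1,\qquad \varphi_{ij}\in\Phi_{r_i-j}\ \ (i\le q,\ 0\le j\le r_i-2),\qquad \hat k>L/\alpha .
\end{aligned}}
\end{equation}
With $v_\rf=(y_{\rf,q+1},\dots,y_{\rf,m})^\top$, $i=1,\dots,q$ and $j=0,\dots,r_i-2$, the controller of~\cite{BLR20} reads
\begin{equation}\label{eq:con}
\boxed{\begin{aligned}
e_{i0}&=y_i-y_{\rf,i}, & k_{ij}&=\frac1{1-\varphi_{ij}^2e_{ij}^2}, & e_{i,j+1}&=\dot e_{ij}+k_{ij}e_{ij},\\
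e_I&=(e_{i,r_i-1})_{i=1}^q, & k_I&=\frac1{1-\varphi_I^2\|e_I\|^2}, & u_I&=-k_Ie_I,\\
e_{II}&=v-v_\rf, & k_{II}&=\frac{\hat k}{1-\varphi_{II}^2\|e_{II}\|^2}, & u_{II}&=-k_{II}e_{II}.
\end{aligned}}
\end{equation}

We first remove the derivatives from this recursion. For fixed $i$ and $0\le n\le r_i-1$, a \emph{polynomial of level $n$} is a real polynomial in the quantities $e_{i\ell}$, $k_{i\ell}$ with $\ell\le n$ and $\varphi_{i\ell}^{(\nu)}$ with $\ell+\nu\le n$. Here $k_{i\ell}$ and $\varphi_{i\ell}$ occur only for $\ell\le r_i-2$.

\begin{lemma}\label{lem:poly}
The errors in~\eqref{eq:con} satisfy
\begin{equation}\label{eq:poly}
e_{ij}=x_{ij}-y_{\rf,i}^{(j)}+P_{ij},\qquad i=1,\dots,q,\quad j=0,\dots,r_i-1,
\end{equation}
where $P_{i0}=0$ and, for $j\ge1$, $P_{ij}$ and $\dot P_{ij}$ are polynomials of level $j-1$ and $j$, respectively. Their coefficients do not depend on $y$.
\end{lemma}

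\begin{proof}
For $\ell\le r_i-2$ we have
\begin{equation}\label{eq:der}
\dot e_{i\ell}=e_{i,\ell+1}-k_{i\ell}e_{i\ell},\qquad
\dot k_{i\ell}=2k_{i\ell}^2\big(\varphi_{i\ell}\dot\varphi_{i\ell}e_{i\ell}^2+\varphi_{i\ell}^2e_{i\ell}\dot e_{i\ell}\big).
\end{equation}
So the derivative of a polynomial of level $n\le r_i-2$ is a polynomial of level $n+1$. The claim follows by induction, with $P_{i,j+1}=\dot P_{ij}+k_{ij}e_{ij}$.
\end{proof}

By~\eqref{eq:poly}, the quantities $e_{i0},k_{i0},e_{i1},k_{i1},\dots$ and finally $e_I,k_I,u_I$ can be computed from $(t,x)$, one after the other. Let $\cD\subseteq\R_{\ge0}\times\R^{\overline r}$ be the set of points at which this computation meets only positive denominators. It forms only sums, products and reciprocals of locally Lipschitz functions. Hence:
\begin{enumerate}[label=(D\arabic*),leftmargin=3em]
\item $\cD$ is relatively open, and $u_I=U(t,x)$ with a locally Lipschitz map $U:\cD\to\R^q$.
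\item If the gains $k_{ij},k_I$ are bounded along a convergent sequence of points of $\cD$, then its limit lies in $\cD$, because each denominator in turn has a positive limit.
\end{enumerate}

\begin{remark}\label{rem:sol}
A \emph{solution} of the closed loop~\eqref{eq:sys},~\eqref{eq:ic},~\eqref{eq:con} on $[-h,\omega)$, $\omega\in(0,\infty]$, is a function $y$ with~\eqref{eq:ic} such that $X$ is continuous, $X|_{[0,\omega)}$ is locally absolutely continuous, the controller is defined along $y$, and~\eqref{eq:sys} holds almost everywhere on $[0,\omega)$. Since all terms in~\eqref{eq:sys-a} are continuous, this equation then holds everywhere. A solution is \emph{maximal} if no other solution extends it, and \emph{global} if $\omega=\infty$. The initial value $y^0$ is \emph{consistent} if~\eqref{eq:sys-a} holds at $t=0$ with the input given by~\eqref{eq:con}.
\end{remark}

\subsection{Feasibility of funnel control}

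The following is~\cite[Thm.~4.3]{BLR20}. Throughout, $e_{ij}$, $k_{ij}$ and $\varphi_{ij}$ are taken over $i=1,\dots,q$ and $j=0,\dots,r_i-2$.

\begin{theorem}\label{thm}
Suppose that Assumption~\ref{ass} and~\eqref{eq:design} hold. Let $y^0$ be a consistent initial value as in~\eqref{eq:ic} with
\begin{equation}\label{eq:init}
\varphi_I(0)\|e_I(0)\|<1,\qquad\varphi_{II}(0)\|e_{II}(0)\|<1,\qquad\varphi_{ij}(0)|e_{ij}(0)|<1 .
\end{equation}
Then the closed loop~\eqref{eq:sys},~\eqref{eq:ic},~\eqref{eq:con} has a solution, and each solution extends to a global one. Each global solution has the following properties.
\begin{enumerate}[(i)]
\item The input $u$ and the gains $k_I$, $k_{II}$, $k_{ij}$ are bounded.
\item The graphs of $e_I$, $e_{II}$, $e_{ij}$ lie in $\cF^q_{\varphi_I}$, $\cF^{m-q}_{\varphi_{II}}$, $\cF^1_{\varphi_{ij}}$, respectively, and there is $\varepsilon>0$ such that, for all $t>0$,
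\begin{equation}\label{eq:dist}
\|e_I(t)\|\le\varphi_I(t)^{-1}-\varepsilon,\qquad\|e_{II}(t)\|\le\varphi_{II}(t)^{-1}-\varepsilon,\qquad|e_{ij}(t)|\le\varphi_{ij}(t)^{-1}-\varepsilon .
\end{equation}
\end{enumerate}
In particular, $y_i-y_{\rf,i}$ stays, at a uniform distance from the boundary, in $\cF^1_{\varphi_{i0}}$ if $i\le q$ (read $\varphi_{i0}=\varphi_I$ if $r_i=1$) and in $\cF^1_{\varphi_{II}}$ if $i>q$.
\end{theorem}

We need two lemmas on the funnel gain. The first one inverts the feedback.

\begin{lemma}\label{lem:inv}
Define the smooth map $\sigma(a,w)=2w/\big(1+\sqrt{1+4a^2\|w\|^2}\,\big)$. For all $a\ge0$ and $e,w,w'\in\R^n$ we have $\|\sigma(a,w)-\sigma(a,w')\|\le\|w-w'\|$ and
\[
e=\sigma(a,w)\quad\Longleftrightarrow\quad a\|e\|<1\ \text{ and }\ w=\frac{e}{1-a^2\|e\|^2}.
\]
\end{lemma}

\begin{proof}
The right-hand statement says that $e=w/k$ for some $k\ge1$ with $k(1-a^2\|e\|^2)=1$, that is, with $k^2-k=a^2\|w\|^2$. The only such $k$ is $\frac12\big(1+\sqrt{1+4a^2\|w\|^2}\,\big)$, which proves the equivalence. Now let $w=ke$ and $w'=k'e'$ be two such representations. Since $k,k'\ge1$ and $k$ is a nondecreasing function of $\|e\|$,
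\[
(w-w')^\top(e-e')=\tfrac{k+k'}2\|e-e'\|^2+\tfrac{k-k'}2\big(\|e\|^2-\|e'\|^2\big)\ge\|e-e'\|^2 .
\]
The Cauchy--Schwarz inequality gives $\|e-e'\|\le\|w-w'\|$.
\end{proof}

The second lemma bounds the gain in a differential equation ($\mu=1$) and in an algebraic equation ($\mu=0$).

\begin{lemma}\label{lem:gain}
Let $\varphi\in\Phi_1$, $\omega\in(0,\infty]$, and let $e:[0,\omega)\to\R^n$ be locally absolutely continuous with $\varphi\|e\|<1$. Then $e$ is bounded. Put $k=1/(1-\varphi^2\|e\|^2)$ and suppose further that
\[
\mu\dot e=g-k\Gamma e\quad\text{and}\quad e^\top\Gamma e\ge\gamma\|e\|^2\qquad\text{almost everywhere,}
\]
where $\mu\in\{0,1\}$, $\gamma>0$, $g\in L^\infty([0,\omega)\to\R^n)$ and $\Gamma:[0,\omega)\to\R^{n\times n}$. Then $k$ is bounded, and $\varphi^{-1}-\|e\|\ge(2\|\varphi\|_\infty\|k\|_\infty)^{-1}$ on $(0,\omega)$.
\end{lemma}

\begin{proof}
Fix $t_1\in(0,\omega)$. The function $e$ is bounded on $[0,t_1]$ by continuity, and on $[t_1,\omega)$ because $\inf_{t\ge t_1}\varphi(t)>0$. Put $\rho=\varphi^2\|e\|^2$ and $c=\|\dot\varphi\|_\infty\|e\|_\infty+\|\varphi\|_\infty\|g\|_\infty$. From $\varphi\|e\|<1$ and $k\rho=k-1$ we obtain, almost everywhere,
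\[
\tfrac\mu2\dot\rho=\mu\varphi\dot\varphi\|e\|^2+\varphi^2e^\top g-k\varphi^2e^\top\Gamma e\le c-\gamma(k-1).
\]
If $\mu=0$, this gives $k\le1+c/\gamma$. If $\mu=1$, then $\rho$, and hence $k=1/(1-\rho)$, decreases on every interval on which $k>1+c/\gamma$. In both cases $k\le\max\{k(0),1+c/\gamma\}$. The last claim follows from $\varphi^{-1}-\|e\|=\big(k\varphi(1+\varphi\|e\|)\big)^{-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
By~\eqref{eq:init} and continuity, all denominators in~\eqref{eq:con} are positive along any solution. Thus $(t,x(t))\in\cD$, and all errors lie in their funnels.

\medskip\noindent
\emph{Step 1}: We show that a solution exists.

\smallskip\noindent
\emph{Step 1a}: We solve the constraint for $v$. For $\pi=(t,x,\eta)\in\cD\times\R^p$ and $v\in\R^{m-q}$ put
\[
H(\pi,v)=v_\rf(t)+\sigma\bigg(\varphi_{II}(t),\ \frac{f_2(x,v)+f_3(d_3(t),\eta)+\Gamma_{II}(d_4(t),\eta)U(t,x)}{\hat k\,f_4(d_5(t),\eta)}\bigg).
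\]
With $\eta=(T_2y)(t)$, the closed-loop constraint~\eqref{eq:sys-a} says that the fraction equals $e_{II}/(1-\varphi_{II}^2\|e_{II}\|^2)$. By Lemma~\ref{lem:inv}, the constraint and the condition $\varphi_{II}\|e_{II}\|<1$ are together equivalent to $v=H(\pi,v)$. The map $H$ is locally Lipschitz, and by the same lemma $H(\pi,\cdot)$ is a contraction of $\R^{m-q}$ with constant $\theta=L/(\alpha\hat k)<1$. So it has exactly one fixed point $G(\pi)$, and the triangle inequality yields
\[
(1-\theta)\|G(\pi)-G(\pi')\|\le\big\|H(\pi,G(\pi'))-H(\pi',G(\pi'))\big\| .
\]
This shows first that $G$ is continuous, and then that it is locally Lipschitz. The closed loop is therefore equivalent to
\begin{equation}\label{eq:red}
\dot x(t)=F\big(t,x(t),(T_1X)(t)\big),\qquad v(t)=G\big(t,x(t),(T_2SX)(t)\big).
\end{equation}
Here $F:\cD\times\R^p\to\R^{\overline r}$ has the entries $F_{ij}=x_{i,j+1}$ for $j\le r_i-2$, and $F_{i,r_i-1}(t,x,\eta)$ is the $i$th entry of $f_1(d_1(t),\eta)+\Gamma_I(d_2(t),\eta)U(t,x)$. It is measurable in $t$, continuous in $(x,\eta)$ and bounded on compact sets. If $X$ is continuous and $x$ is locally absolutely continuous, then the second equation in~\eqref{eq:red} makes $v$ locally absolutely continuous as well.

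\smallskip\noindent
\emph{Step 1b}: Let $t_0\ge0$, and let $\bar X=(\bar x,\bar v)$ be continuous on $[-h,t_0]$. Suppose that $(t_0,\bar x(t_0))\in\cD$ and that the second equation in~\eqref{eq:red} holds at $t_0$. We show that $\bar X$ has a continuous extension which is Lipschitz and solves~\eqref{eq:red} on some interval $[t_0,t_0+\tau]$.

For $\tau,\delta>0$ let $\cK_\tau$ be the set of continuous extensions $X$ of $\bar X$ to $[-h,\infty)$ which are constant on $[t_0+\tau,\infty)$ and satisfy $\|X(t)-\bar X(t_0)\|\le\delta$ for $t\ge t_0$. This set is nonempty, convex, and closed in the supremum norm. By (D1) and Definition~\ref{def:op}\,(ii) we can fix $\delta,\tau_0>0$ such that
\[
B=[t_0,t_0+\tau_0]\times\big\{x\ \big|\ \|x-\bar x(t_0)\|\le\delta\big\}\subseteq\cD
\]
and such that $T_1$ and $T_2S$ are continuous from $\cK_{\tau_0}$ to $L^\infty([t_0,t_0+\tau_0]\to\R^p)$. By Definition~\ref{def:op}\,(iii),\,(iv), one constant $M>0$ bounds $F(\cdot,x,T_1X)$, $\eta:=T_2SX$ and $\dot\eta$ almost everywhere on $[t_0,t_0+\tau_0]$, for all $X\in\cK_{\tau_0}$. Let $\Lambda$ be a Lipschitz constant of $G$ on the compact set $B\times\{\|\eta\|\le M\}$, and put $N=M+\Lambda(1+2M)$ and $\tau=\min\{\tau_0,\delta/N\}$.

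For $X\in\cK_\tau$ define $\tilde X=(\tilde x,\tilde v)$ on $[t_0,t_0+\tau]$ by
\[
\tilde x(t)=\bar x(t_0)+\int_{t_0}^tF\big(t',x(t'),(T_1X)(t')\big)\,\mathrm{d}t',\qquad\tilde v(t)=G\big(t,\tilde x(t),\eta(t)\big).
\]
Since $M\tau\le\delta$, we have $(t,\tilde x(t))\in B$. Thus $\tilde X$ is well defined and has Lipschitz constant $N$. Furthermore, $\tilde X(t_0)=\bar X(t_0)$ by hypothesis and Remark~\ref{rem:loc}. Continued by $\bar X$ to the left and constantly to the right, $\tilde X$ therefore lies in $\cK_\tau$. The map $X\mapsto\tilde X$ is continuous by dominated convergence, and its range is relatively compact by the Arzel\`a--Ascoli theorem. Schauder's theorem gives a fixed point, which is the required extension.

By~\eqref{eq:init} and consistency, the initial data satisfy the above hypotheses with $t_0=0$. Hence a solution exists.

\medskip\noindent
\emph{Step 2}: We show that (i) and~\eqref{eq:dist} hold for any solution, on its interval $[0,\omega)$. By the first claim of Lemma~\ref{lem:gain}, the errors $e_{ij}$, $e_I$ and $e_{II}$ are bounded. We apply the second claim three times.

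\smallskip\noindent
\emph{Step 2a}: Since $\dot e_{ij}=e_{i,j+1}-k_{ij}e_{ij}$, the gains $k_{ij}$ are bounded. Hence every polynomial of level at most $r_i-1$ is bounded. By~\eqref{eq:poly} and $v=v_\rf+e_{II}$, the function $X$ is bounded, and then so are $T_1X$, $\eta:=T_2y$ and $\dot\eta$.

\smallskip\noindent
\emph{Step 2b}: Differentiating~\eqref{eq:poly} for $j=r_i-1$ and inserting~\eqref{eq:sys-d} gives
\[
\dot e_I=\Big[f_1(d_1,T_1X)+\big(\dot P_{i,r_i-1}-y_{\rf,i}^{(r_i)}\big)_{i=1}^q\Big]-k_I\,\Gamma_I(d_2,T_1X)\,e_I .
\]
The bracket is bounded by Step~2a. The arguments of $\Gamma_I$ stay in a compact set, on which $\Gamma_I+\Gamma_I^\top$ is uniformly positive definite. So $k_I$ is bounded, and hence so are $u_I$ and $\dot x$.

\smallskip\noindent
\emph{Step 2c}: The constraint~\eqref{eq:sys-a} reads
\[
0=\big[f_2(x,v)+f_3(d_3,\eta)+\Gamma_{II}(d_4,\eta)u_I\big]-k_{II}\,f_4(d_5,\eta)\,e_{II},
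\]
and the bracket is now known to be bounded. The lemma with $\mu=0$, $k=k_{II}/\hat k$, $\Gamma=\hat kf_4(d_5,\eta)I_{m-q}$ and $\gamma=\alpha\hat k$ shows that $k_{II}$, and hence $u_{II}$, is bounded.

In each of the three cases the lemma also gives the corresponding estimate in~\eqref{eq:dist}.

\medskip\noindent
\emph{Step 3}: We show that every solution extends to a global one. By Zorn's lemma it extends to a maximal solution, on $[-h,\omega)$ say. Assume that $\omega<\infty$. By Step~2, $x$ and $\eta$ have Lipschitz extensions to $[0,\omega]$, and (D2) gives $(\omega,x(\omega))\in\cD$. Hence $v=G(\cdot,x,\eta)$ extends continuously to $[0,\omega]$ too, and the second equation in~\eqref{eq:red} holds at $\omega$. Step~1b with $t_0=\omega$ now contradicts maximality.
\end{proof}

\begin{remark}\leavevmode
\begin{enumerate}[a)]
\item One obtains the same solutions if the controller is only required to be defined almost everywhere. Indeed, Step~2 bounds the gains up to the first zero of a denominator, so there is no such zero.
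\item The proof does not differentiate $f_2$, $f_3$, $f_4$ or $\Gamma_{II}$. It applies unchanged if these maps are locally Lipschitz and $f_2(x,\cdot)$ has Lipschitz constant $L$ for every $x$. Likewise, it uses only $\varphi_{ij}\in\Phi_{r_i-j-1}$.
\end{enumerate}
\end{remark}

\section{Example}

We illustrate Step~1a by the system simulated in~\cite[Sec.~5]{BLR20}. There $m=2$, $q=1$, $r_1=2$ and $\hat k=2$, the function $\eta=T_2y$ solves $\dot\eta=-2\eta+2y_1-y_2$, and the constraint is
\[
0=y_1^3+y_1\dot y_1^3+y_2+\eta+\eta u_I+u_{II}.
\]
Thus $L=\alpha=1$ and $P_{11}=k_{10}e_{10}$. In the closed loop, the constraint and the funnel condition for $y_2$ become the single equation
\[
y_2=y_{\rf,2}+\sigma\Big(\varphi_{II},\ \tfrac12\big(y_1^3+y_1\dot y_1^3+y_2+\eta+\eta\,U(t,y_1,\dot y_1)\big)\Big),
\]
whose right-hand side is a contraction in $y_2$ with constant $\frac12$. For the data used in~\cite{BLR20}, the functions $\varphi_{II}$, $y_{\rf,2}$, $y_1$, $\dot y_1$ and $\eta$ vanish at $t=0$. The equation then reads $y_2(0)=\frac12y_2(0)$, so the value $y_2(0)=0$ chosen there is the only consistent one.

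\end{document}
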